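\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Optimal measure controls of two-dimensional elliptic equations with exponential nonlinearity: a sharp criterion for avoiding the critical mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
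\maketitle

\begin{abstract}
We consider an optimal control problem for the equation $-\Delta y+g(y)=f_0+u$ in a bounded planar Lipschitz domain, with quadratic tracking and a total variation cost. The control $u$ is a measure concentrated on an arbitrary Borel set. The function $g$ is continuous, nondecreasing, and of finite exponential order at $\pm\infty$, with $g(0)=0$. If its order $a$ at $+\infty$ is positive, the state equation has no solution once an atom of $u$ exceeds $4\pi/a$. We prove that local minimizers avoid this critical mass for all data if and only if $\int_0^\infty \tau g(\tau)e^{-a\tau}\,d\tau=\infty$. In that case the positive mass of a local minimizer in every disc of a fixed radius stays below $4\pi/a$ by a fixed amount. The radius and the amount depend on a bound for the norms of the data and of the minimizer, but not on the control set. If $g$ is of class $C^1$ and the exponential orders of $g'$ do not exceed those of $g$, we also derive a first-order optimality system that covers non-strict minimizers and critical atoms. For $g(y)=e^y-1$ and finitely many point sources, it follows that the critical case in a theorem of Nhu never occurs, and that the optimality conditions hold at every source with a H\"older continuous adjoint state.
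\end{abstract}

\section{Introduction}

Liouville-type equations with point sources describe, among other things, conformal metrics with conical singularities. A basic feature of such equations is that a source cannot be arbitrarily strong. By a theorem of V\'azquez \cite{Vazquez}, the planar equation $-\Delta y+e^y-1=\mu$ is solvable exactly when no atom of $\mu$ exceeds $4\pi$. For a nondecreasing nonlinearity of exponential order $a>0$, the threshold is $4\pi/a$.

Point sources arise in optimal control when the control is a measure and its cost is the total variation. This cost favors small supports and is used to place actuators; see \cite{CCK,ClasonKunisch}. With an exponential nonlinearity, the threshold becomes an implicit constraint on the control. One then has to know whether optimal controls can reach it.

For semilinear equations, Casas and Kunisch \cite{CasasKunisch} derived optimality conditions under a polynomial growth assumption. They also treated faster growth in situations where optimal states are bounded, which excludes atoms. Ot\'arola \cite{Otarola} studied finitely many point sources under polynomial growth. Ponce and Wilmet \cite{PonceWilmet} proved that optimal measures acting on a whole smooth domain exist for every continuous nondecreasing nonlinearity.

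The work closest to ours is that of Nhu \cite{Nhu}, who considered $g(y)=e^y-1$ and controls $\sum_{i=1}^k\eta_i\delta_{x_i}$ at fixed points. The main theorem there gives a first-order system at a local minimizer $\bar{\boldsymbol\eta}$. If some $\bar\eta_i$ equals $4\pi$, it requires the minimizer to be strict and gives no condition at that index. Nhu, Son, Sang and Duy \cite{NSSD} later obtained first- and second-order conditions for countably many isolated sources and a quadratic cost. They exclude the critical mass by box constraints with upper bounds below $4\pi$.

In this paper the control is a measure on an arbitrary Borel set $K$, and $g$ is any continuous nondecreasing function with $g(0)=0$ and finite exponential orders at $\pm\infty$. We improve the main theorem of \cite{Nhu} in two ways.

First, if $g\in C^1$ and the orders of $g'$ do not exceed those of $g$, every local minimizer satisfies an optimality system with a condition at every point of $K$ (Theorem~\ref{thm:OC}).

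Second, and this is the main result, we determine for which $g$ of order $a>0$ at $+\infty$ the critical mass can be optimal (Theorem~\ref{thm:main}). If
\[
\int_0^\infty \tau g(\tau)e^{-a\tau}\,d\tau=\infty,
\]
then neither a single source nor a tight cluster of sources of a local minimizer can come close to the mass $4\pi/a$. This holds uniformly in $K$, for bounded data and minimizers of bounded norm. If the integral is finite, the critical mass is optimal whenever $K$ is finite, $f_0=0$, and the target is a large constant. Neither smoothness nor convexity of $g$ is needed for this alternative. The function $e^y-1$ belongs to the first case.

The mechanism can be seen, heuristically, for $g(y)=e^y-1$. At distance $r$ from an isolated critical source, $e^y$ behaves like $2/(r\ln r)^2$; see \cite{Nitsche,VazquezVeron} for such singularities. This potential forces the adjoint state to vanish at the source, which therefore lies in the universal zero-set of Orsina and Ponce \cite{OrsinaPonce}. Optimality, on the other hand, keeps the adjoint state away from zero there. The general case has two further obstacles: negative masses might accumulate at the source and weaken the potential, and $g'$ may oscillate or fail to exist. We remove the first by a separation estimate that does not depend on the potential. For the second we smooth $g$, as is customary for nonsmooth problems \cite{Barbu}, and bound the potential from below by increments of $g$.

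Section~\ref{sec:setting} states the problem and the results. Section~\ref{sec:aux} collects linear estimates, and Section~\ref{sec:state} treats the state equation. The main results are proved in Section~\ref{sec:proofs}. An appendix contains a lemma on circular means.

\paragraph*{Notation.}
We write $B_r(x)$ for an open disc in $\R^2$ and $v^\pm=\max\{\pm v,0\}$, and we set $\sign 0=0$. The space of finite signed Borel measures on $\Omega$ is $\M(\Omega)$, with norm $\norm{\mu}=|\mu|(\Omega)$ and Jordan decomposition $\mu=\mu^+-\mu^-$. Measures are extended by zero outside $\Omega$, supports are taken in $\Omega$, and integrable functions are identified with measures. Weak-star convergence is tested with $C_0(\Omega)$. The norm of $L^s(\Omega)$ is $\norm{\cdot}_s$. Once a center $x_0$ is fixed, we put
\[
v(t,\theta):=v\big(x_0+e^{-t}(\cos\theta,\sin\theta)\big),\qquad
\mean{v}(t):=\frac1{2\pi}\int_0^{2\pi}v(t,\theta)\,d\theta .
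\]
Then $dx=e^{-2t}dt\,d\theta$ and $|\nabla v|^2dx=(|\partial_tv|^2+|\partial_\theta v|^2)\,dt\,d\theta$. The symbol $\int^\infty$ denotes an integral over $(t_0,\infty)$ with $t_0$ large. The letter $C$ denotes positive constants that may change from line to line.

\section{Problem setting and main results}\label{sec:setting}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. Fix a nonempty Borel set $K\subset\Omega$, functions $f_0\in L^p(\Omega)$ with $p>1$ and $y_d\in L^2(\Omega)$, and a number $\kappa>0$. The state equation is
\begin{equation}\label{eq:state}
-\Delta y+g(y)=f_0+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .
\end{equation}
A solution is a function $y\in\bigcap_{1\le q<2}W^{1,q}_0(\Omega)$ with $g(y)\in L^1(\Omega)$ that satisfies the equation in the sense of distributions. The following assumption is in force throughout.
\begin{enumerate}[label=(H\arabic*),leftmargin=1.2cm]
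\item\label{H1} The function $g:\R\to\R$ is continuous and nondecreasing, $g(0)=0$, and
\[
a_\pm:=\limsup_{\tau\to\infty}\frac{\ln(1+|g(\pm\tau)|)}{\tau}<\infty .
\]
\end{enumerate}
The next assumption is used only where it is stated.
\begin{enumerate}[label=(H\arabic*),leftmargin=1.2cm,start=2]
\item\label{H2} $g\in C^1(\R)$ and $\limsup_{\tau\to\infty}\tau^{-1}\ln(1+g'(\pm\tau))\le a_\pm$.
\end{enumerate}
For $g\in C^1(\R)$, condition \ref{H2} holds if $g'\le C(1+|g|)$, and also if $g'$ is monotone near $+\infty$ and near $-\infty$. We define
\[
m_\pm:=\frac{4\pi}{a_\pm}\in(0,\infty],\qquad
I_\pm:=\int_0^\infty\tau\,|g(\pm\tau)|\,e^{-a_\pm\tau}\,d\tau .
\]
The following criterion is due to V\'azquez \cite{Vazquez}; see \cite[Sect.~3.6]{Veron} for smooth bounded domains. A proof in our setting is included in Section~\ref{sec:state}.

\begin{proposition}\label{prop:state}
Let $u\in\M(\Omega)$. Equation \eqref{eq:state} has a solution if and only if
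\begin{equation}\label{eq:atoms}
-m_-\le u(\{x\})\le m_+\quad\text{for all }x\in\Omega .
\end{equation}
The solution is unique and is denoted by $S(u)$.
\end{proposition}

Let $\Uad$ be the set of all $u\in\M(\Omega)$ that satisfy \eqref{eq:atoms} and $|u|(\Omega\setminus K)=0$. It is closed in the norm of $\M(\Omega)$. We study the problem
\begin{equation}\label{P}\tag{P}
\min_{u\in\Uad}\ J(u):=\frac12\norm{S(u)-y_d}_2^2+\kappa\norm{u}.
\end{equation}
Local minimizers are understood with respect to the norm of $\M(\Omega)$. For $g(\tau)=e^\tau-1$ and finite $K$, this is the problem of \cite{Nhu}.

We begin with existence. The proof adapts the reduced-limit argument of \cite{PonceWilmet}.

\begin{theorem}\label{thm:existence}
If $K$ is relatively closed in $\Omega$, then \eqref{P} has a global minimizer.
\end{theorem}

\begin{proof}
A minimizing sequence $u_n$ is bounded. Put $y_n=S(u_n)$. By Lemma~\ref{lem:comparison} below, along a subsequence, $u_n^\pm\to\mu_\pm$ and $f_0+u_n-g(y_n)\to\lambda$ weakly-star, and $y_n\to y=G\lambda$ in $L^2(\Omega)$ and a.e. Here $G$ is the Green operator of Section~\ref{sec:aux}. The measures $\mu_\pm$ are concentrated on $K$, and $\norm{\mu_+}+\norm{\mu_-}\le\liminf\norm{u_n}$. Fatou's lemma gives $g(y)\in L^1(\Omega)$, so $y$ solves \eqref{eq:state} with $u:=\lambda+g(y)-f_0$.

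Let $\Sigma$ be the finite set of points where $\mu_+(\{x\})\ge m_+$ or $\mu_-(\{x\})\ge m_-$. We have
\[
-G(u_n^-+|f_0|)\le y_n\le G(u_n^++|f_0|).
\]
By Lemma~\ref{lem:exp} and Vitali's theorem, $g(y_n)\to g(y)$ in $L^1_{\rm loc}(\Omega\setminus\Sigma)$. Hence $u=\mu_+-\mu_-$ outside $\Sigma$. Passing to the limit in the last display and applying Lemma~\ref{lem:means}, we get $-\mu_-(\{x\})\le u(\{x\})\le\mu_+(\{x\})$ for $x\in\Sigma$. Thus $|u|\le\mu_++\mu_-$. It follows that $u\in\Uad$ and $J(u)\le\liminf J(u_n)$.
\end{proof}

For $u\in\Uad$, the set of critical atoms
\[
Z(u):=\{x\in\Omega: u(\{x\})=m_+\ \text{or}\ u(\{x\})=-m_-\}
\]
is finite. Our first main result is the optimality system.

\begin{theorem}\label{thm:OC}
Assume \ref{H1} and \ref{H2}. Let $\bar u$ be a local minimizer of \eqref{P} and $\bar y=S(\bar u)$. There is a unique $\bar\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$ with $g'(\bar y)\bar\varphi\in L^1(\Omega)$ and
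\begin{equation}\label{eq:adjoint}
-\Delta\bar\varphi+g'(\bar y)\bar\varphi=\bar y-y_d\quad\text{in }\mathcal D'(\Omega).
\end{equation}
Every point of $\Omega$ is a Lebesgue point of $\bar\varphi$. With these pointwise values, $\bar\varphi$ is continuous in $\Omega\setminus Z(\bar u)$, and
\begin{equation}\label{eq:OC}
|\bar\varphi|\le\kappa\ \text{ on }K\setminus Z(\bar u),\qquad
\bar\varphi\le-\kappa\ \text{ on }\supp\bar u^+,\qquad
\bar\varphi\ge\kappa\ \text{ on }\supp\bar u^- .
\end{equation}
\end{theorem}

The second main result decides whether critical atoms occur.

\begin{theorem}\label{thm:main}
Assume \ref{H1} with $a_+>0$.
\begin{enumerate}[label=\rm(\alph*)]
\item Let $I_+=\infty$. For every $M>0$ there are $r_*,\epsilon_*>0$, depending only on $\Omega$, $g$, $p$, $\kappa$ and $M$, with the following property. For any $K$, $f_0$, $y_d$ and any local minimizer $\bar u$ of \eqref{P} with
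\begin{equation}\label{eq:M}
\norm{f_0}_p+\norm{y_d}_2+\norm{\bar u}\le M,
\end{equation}
we have
\begin{equation}\label{eq:gap}
\bar u^+(B_{r_*}(x))\le m_+-\epsilon_*\quad\text{for all }x\in\R^2 .
\end{equation}
In particular, no local minimizer has an atom of mass $m_+$.
\item Let $I_+<\infty$, $f_0=0$, and $K=\{x_1,\dots,x_k\}$ with distinct points $x_i$. If $y_d$ is a sufficiently large constant, then $m_+\sum_{i=1}^k\delta_{x_i}$ is the unique global minimizer of \eqref{P}. If \ref{H2} also holds, its adjoint state satisfies $\bar\varphi(x_i)<-\kappa$ for all $i$.
\end{enumerate}
\end{theorem}

Replacing $g(\tau)$ by $-g(-\tau)$ and $(u,f_0,y_d)$ by $(-u,-f_0,-y_d)$ gives the same alternative for negative masses, in terms of $m_-$ and $I_-$. We can thus characterize the nonlinearities in our class for which the optimality system always takes the form known for polynomial growth \cite{CasasKunisch}.

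\begin{corollary}\label{cor:equiv}
Assume \ref{H1} and \ref{H2}. The following statements are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item For each of the two signs, $a_\pm=0$ or $I_\pm=\infty$.
\item For all $K$, $f_0$, $y_d$, every local minimizer satisfies $Z(\bar u)=\emptyset$.
\item For all $K$, $f_0$, $y_d$, every local minimizer satisfies
\begin{equation}\label{eq:OCfull}
|\bar\varphi|\le\kappa\ \text{ on }K,\qquad
\bar\varphi=-\kappa\ \text{ on }\supp\bar u^+,\qquad
\bar\varphi=\kappa\ \text{ on }\supp\bar u^- .
\end{equation}
\end{enumerate}
If they hold, there are $s>1$, $\sigma>2$ and $C$, depending only on $\Omega$, $g$, $p$, $\kappa$ and $M$, such that every local minimizer with \eqref{eq:M} satisfies
\begin{equation}\label{eq:regularity}
\norm{g(\bar y)}_s+\norm{g'(\bar y)}_s+\norm{\bar\varphi}_{W^{1,\sigma}_0(\Omega)}\le C .
\end{equation}
\end{corollary}

For the problem of \cite{Nhu} we obtain the following.

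\begin{corollary}\label{cor:Nhu}
Let $g(\tau)=e^\tau-1$ and $K=\{x_1,\dots,x_k\}$. Every local minimizer $\bar u=\sum_i\bar\eta_i\delta_{x_i}$, strict or not, satisfies $\bar\eta_i<4\pi$ for all $i$. Its adjoint state is H\"older continuous on $\overline\Omega$, and
\[
|\bar\varphi(x_i)|\le\kappa,\qquad \bar\eta_i\,\bar\varphi(x_i)=-\kappa|\bar\eta_i|\qquad(1\le i\le k).
\]
Global minimizers satisfy \eqref{eq:regularity} and
\[
\sum_{i:\,|x_i-x|<r_*}\bar\eta_i^+\le4\pi-\epsilon_*\quad\text{for all }x\in\R^2,
\]
with constants independent of the number and the positions of the sources.
\end{corollary}

\begin{remark}
Condition (i) also holds for $g=\sinh$, where $m_+=m_-=4\pi$. If $g(\tau)=\tau^{-\beta}e^\tau$ for large $\tau$, then $m_+=4\pi$ for every $\beta\in\R$. Theorem~\ref{thm:main} shows that this mass can be optimal if and only if $\beta>2$. The exponential order alone therefore does not decide the question.
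\end{remark}

\section{Auxiliary results on linear elliptic equations involving measures and singular potentials}\label{sec:aux}

Let $G(x,x')$ be the Dirichlet Green function of $-\Delta$ in $\Omega$, and put $G\mu:=\int_\Omega G(\cdot,x')\,d\mu(x')$. With $D=\diam\Omega$ we have $0\le G(x,x')\le\frac1{2\pi}\ln\frac D{|x-x'|}$. We use three known facts. The first two follow from the Sobolev embeddings and \cite[Thm.~0.5]{JerisonKenig}. For the third, see \cite[Chap.~6]{Ponce} and \cite[Chap.~4]{ArmitageGardiner}.
\begin{enumerate}[label=(L\arabic*),leftmargin=1.2cm]
\item\label{L1} For $1\le q<2$, the operator $G:\M(\Omega)\to W^{1,q}_0(\Omega)$ is bounded, and $G\mu$ is the only solution of $-\Delta y=\mu$ that lies in all these spaces. If $\mu_n\to\mu$ weakly-star, then $G\mu_n\to G\mu$ in $L^2(\Omega)$.
\item\label{L2} For $s>1$ there is $\sigma>2$ such that $G:L^s(\Omega)\to W^{1,\sigma}_0(\Omega)\hookrightarrow C^{0,1-2/\sigma}(\overline\Omega)$ is bounded.
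\item\label{L3} If $v,F\in L^1(\Omega)$ and $\Delta v\ge F$, then $\Delta v^+\ge\chi_{\{v>0\}}F$ (Kato's inequality). If in addition $F\ge0$ on $\{v>0\}$ and $v\le G\mu$ for some nonnegative $\mu\in\M(\Omega)$, then $v\le0$, because $v^+$ is a subharmonic minorant of a potential.
\end{enumerate}

The first lemma contains standard absorption estimates; compare \cite[App.~4.B]{BMP}.

\begin{lemma}\label{lem:absorption}
Let $\nu\in\M(\Omega)$, $F\in L^1(\Omega)$ and $w=G(\nu-F)$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\Phi$ is bounded, nondecreasing, Lipschitz and piecewise $C^1$, with $\Phi(0)=0$, then
\[
\int_\Omega\Phi'(w)|\nabla w|^2dx+\int_\Omega F\Phi(w)\,dx\le\norm{\nu}\sup|\Phi| .
\]
\item If $F\sign w=|F|$ a.e., then $\norm{F}_1\le\norm\nu$ and $-G\nu^-\le w\le G\nu^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose bounded functions $\nu_n\to\nu$ weakly-star with $\norm{\nu_n}\le\norm\nu$, and bounded functions $F_n\to F$ in $L^1(\Omega)$. Then $w_n=G(\nu_n-F_n)\in H^1_0(\Omega)$ and $w_n\to w$ in $L^2(\Omega)$. Testing with $\Phi(w_n)$ gives the inequality in (a) for $w_n$ and $F_n$. Its first term is $\norm{\nabla\Theta(w_n)}_2^2$, where $\Theta'=\sqrt{\Phi'}$. Lower semicontinuity yields (a).

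For the first claim in (b), take $\Phi(\tau)=\max\{-1,\min\{n\tau,1\}\}$ and let $n\to\infty$. The function $v=w-G\nu^+$ satisfies $\Delta v\ge F$ and $v\le G|F|$. On $\{v>0\}$ we have $w>0$ and hence $F\ge0$. Thus $v\le0$ by \ref{L3}. The lower bound follows by symmetry.
\end{proof}

Next we localize the inequality of Brezis and Merle \cite[Thm.~1]{BrezisMerle}.

\begin{lemma}\label{lem:exp}
Let $x_0\in\overline\Omega$, $r>0$ and $0<m'_\pm<m_\pm$. Let $\mu_\pm\ge0$ satisfy $\norm{\mu_\pm}\le M$ and $\mu_\pm(B_{2r}(x_0))\le m'_\pm$. There are $s\in(1,2]$ and $C$, depending only on $\Omega$, $g$, $M$, $r$ and $m'_\pm$, such that
\[
\norm{g(v)}_{L^s(\Omega\cap B_r(x_0))}\le C
\]
for all measurable $v$ with $-G\mu_--1\le v\le G\mu_++1$. Under \ref{H2}, the same bound holds for $g'(v)$.
\end{lemma}

\begin{proof}
Choose $b_\pm>a_\pm$ and $s\in(1,2]$ with $sb_\pm m'_\pm<4\pi$. Then $|g(v)|$, and $g'(v)$ under \ref{H2}, are bounded by $C(e^{b_+G\mu_+}+e^{b_-G\mu_-})$. We treat either term and drop the sign. Let $\mu'$ be the restriction of $\mu$ to $B_{2r}(x_0)$. In $B_r(x_0)$ we have $G(\mu-\mu')\le\frac M{2\pi}\ln^+(D/r)$. If $\mu'\ne0$, Jensen's inequality gives
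\[
e^{sbG\mu'(x)}\le\int_\Omega\Big(\frac D{|x-x'|}\Big)^{sbm'/(2\pi)}\frac{d\mu'(x')}{\norm{\mu'}} .
\]
The exponent is less than $2$, so integration in $x$ finishes the proof.
\end{proof}

The hypothesis on the discs holds for small $r$ and suitable $m'_\pm$ whenever $\mu_\pm(\{x_0\})<m_\pm$.

We turn to the adjoint equation. Let $Z\subset\Omega$ be finite, $0\le V\in L^1_{\rm loc}(\Omega\setminus Z)$ and $h\in L^2(\Omega)$. Consider
\begin{equation}\label{eq:schr}
\varphi\in H^1_0(\Omega),\qquad V\varphi\in L^1(\Omega),\qquad-\Delta\varphi+V\varphi=h\ \text{ in }\mathcal D'(\Omega).
\end{equation}
The use of Lebesgue values and the duality formula below come from \cite{MalusaOrsina,OrsinaPonce}.

\begin{lemma}\label{lem:schr}
Problem \eqref{eq:schr} has a unique solution. It has the following properties, where $C$ and $\alpha\in(0,1)$ depend only on $\Omega$.
\begin{enumerate}[label=\rm(\alph*)]
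\item $|\varphi|\le G|h|$ and $\norm{\varphi}_\infty+\norm{\nabla\varphi}_2\le C\norm h_2$.
\item $G(V|\varphi|)\le G|h|$ everywhere in $\Omega$. Every $x\in\Omega$ is a Lebesgue point of $\varphi$, with value $\varphi(x)=G(h-V\varphi)(x)$.
\item With these values, the functions $\varphi^\pm-G|h|$ are upper semicontinuous and subharmonic. In particular, if $\overline{B_r(x)}\subset\Omega$, then
\begin{equation}\label{eq:submean}
\varphi^\pm(x)\le\frac1{2\pi r}\int_{\partial B_r(x)}\varphi^\pm+C\norm h_2\,r^\alpha .
\end{equation}
\item If $\nu\in\M(\Omega)$, $Vw\in L^1(\Omega)$ and $w=G(\nu-Vw)$, then $\int_\Omega hw\,dx=\int_\Omega\varphi\,d\nu$.
\item Let $0\le V_n\to V$ in $L^1_{\rm loc}(\Omega\setminus Z)$ and $h_n\to h$ in $L^2(\Omega)$. The corresponding solutions satisfy $\varphi_n\to\varphi$ in $L^2(\Omega)$ and $\limsup_n\varphi_n^\pm(x)\le\varphi^\pm(x)$ for every $x\in\Omega$.
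\end{enumerate}
\end{lemma}

\begin{proof}
For any solution, Lemma~\ref{lem:absorption}(b) gives $|\varphi|\le G|h|$ and $\norm{V\varphi}_1\le\norm h_1$. This proves uniqueness. Lemma~\ref{lem:absorption}(a), with $\Phi$ the truncation at height $\norm\varphi_\infty$, gives $\norm{\nabla\varphi}_2^2\le\norm\varphi_\infty\norm h_1$. Together with \ref{L2}, this proves (a).

Let $\varphi_n$ be solutions for data as in (e). A subsequence converges weakly in $H^1_0(\Omega)$, a.e.\ and boundedly to some $\varphi$. Then $V\varphi\in L^1(\Omega)$ by Fatou's lemma, and the equation holds in $\Omega\setminus Z$. Points have zero capacity in the plane. Hence there are smooth functions $0\le\chi_j\le1$ that vanish near $Z$ and satisfy $\chi_j\to1$ a.e.\ and $\norm{\nabla\chi_j}_2\to0$. Multiplying test functions by $\chi_j$ extends the equation to $\Omega$. With $V_n=\min\{V,n\}$ this proves existence. By uniqueness it also proves the $L^2$-convergence in (e).

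Kato's inequality gives
\begin{equation}\label{eq:kato}
\Delta\varphi^\pm\ge V\varphi^\pm-\chi_{\{\pm\varphi>0\}}|h| .
\end{equation}
Thus $v=|\varphi|+G(V|\varphi|)-G|h|$ satisfies $\Delta v\ge0$ and $v\le G(V|\varphi|)$. By \ref{L3}, $G(V|\varphi|)\le G|h|$ a.e. This holds everywhere, since a superharmonic function is the limit of its averages over small discs. Hence $G(h-V\varphi)$ is a difference of bounded superharmonic functions. For such functions, lower semicontinuity and convergence of the averages make every point a Lebesgue point. This proves (b).

By \eqref{eq:kato}, $\Delta(\varphi^\pm-G|h|)\ge0$. By (b), this function is everywhere the limit of its disc averages, so it is the upper semicontinuous subharmonic representative. Inequality \eqref{eq:submean} follows from the H\"older continuity of $G|h|$. This proves (c).

Inequality \eqref{eq:submean} implies its analogue for disc averages. Apply that analogue to $\varphi_n$, let $n\to\infty$, and then let $r\to0$. This completes the proof of (e).

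Finally, $G|h-V\varphi|$ is bounded by (b). Fubini's theorem and the symmetry of $G$ therefore give
\[
\int_\Omega w(h-V\varphi)\,dx=\int_\Omega\varphi\,d\nu-\int_\Omega\varphi Vw\,dx,
\]
which is (d).
\end{proof}

The next lemma will separate the positive and negative parts of an optimal control, with a distance independent of $V$. Its proof uses the classical Courant--Lebesgue argument.

\begin{lemma}\label{lem:separation}
For $\kappa_0,M>0$ there is $\rho=\rho(\Omega,\kappa_0,M)>0$ with the following property. If $\varphi$ solves \eqref{eq:schr}, $\norm h_2\le M$ and $\varphi(x_0)\le-\kappa_0$, then $B_{3\rho}(x_0)\subset\Omega$ and $\varphi<\kappa_0$ in $B_{3\rho}(x_0)$.
\end{lemma}

\begin{proof}
Extend $G|h|$ by zero. By \ref{L2}, there is $R=R(\Omega,\kappa_0,M)$ such that this function oscillates by less than $\kappa_0/2$ on every closed disc of radius $R$. Since $G|h|(x_0)\ge\kappa_0$, we have $\overline{B_R(x_0)}\subset\Omega$.

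Suppose that $\varphi(x')\ge\kappa_0$ and $d:=|x'-x_0|<R$. Let $d<r<R$. By Lemma~\ref{lem:schr}(c) and the maximum principle, $\partial B_r(x_0)$ contains a point with $\varphi\ge\kappa_0/2$ and a point with $\varphi\le-\kappa_0/2$. For almost every $r$, the function $\varphi$ is absolutely continuous on this circle. Indeed, its mollifications converge at every point, and a subsequence converges in $H^1(\partial B_r(x_0))$ for almost every $r$. Hence
\[
\kappa_0^2\le2\pi r\int_{\partial B_r(x_0)}|\nabla\varphi|^2\quad\text{for a.e. }r\in(d,R).
\]
Dividing by $r$ and integrating gives $\kappa_0^2\ln(R/d)\le2\pi\norm{\nabla\varphi}_2^2\le CM^2$. This bounds $d$ from below.
\end{proof}

\section{State equation}\label{sec:state}

\begin{lemma}\label{lem:comparison}
For $i=1,2$, let $y_i$ solve $-\Delta y_i+g(y_i)=\mu_i\in\M(\Omega)$ with zero boundary values. Then
\[
\norm{g(y_1)-g(y_2)}_1\le\norm{\mu_1-\mu_2},\qquad y_1-y_2\le G(\mu_1-\mu_2)^+,
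\]
and $\norm{y_1-y_2}_{W^{1,q}_0(\Omega)}\le C(\Omega,q)\norm{\mu_1-\mu_2}$ for $1\le q<2$. In particular, $\norm{g(y_1)}_1\le\norm{\mu_1}$ and $-G\mu_1^-\le y_1\le G\mu_1^+$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:absorption}(b) with $F=g(y_1)-g(y_2)$, and then \ref{L1}.
\end{proof}

We shall use the following consequence of monotonicity. If $b>0$ and $\int_0^\infty g(\tau)e^{-b\tau}d\tau<\infty$, then
\begin{equation}\label{eq:decay}
0\le g(\tau)e^{-b\tau}\le b\int_\tau^\infty g(\tau')e^{-b\tau'}d\tau'\to0\quad\text{as }\tau\to\infty .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:state}]
Uniqueness follows from Lemma~\ref{lem:comparison}. Assume \eqref{eq:atoms}, and put $\mu=\vartheta(f_0+u)$ with $0<\vartheta<1$. Let $g_n$ be the truncation of $g$ at the heights $\pm n$. Schauder's theorem gives a solution of $y_n=G(\mu-g_n(y_n))$, and $-G\mu^-\le y_n\le G\mu^+$. By Lemma~\ref{lem:exp} and a finite covering of $\overline\Omega$, the sequence $g_n(y_n)$ is bounded in $L^s(\Omega)$ for some $s>1$. By \ref{L1} and Vitali's theorem, a subsequence of $y_n$ converges to a solution $y^\vartheta$ with datum $\mu$. As $\vartheta\uparrow1$, Lemma~\ref{lem:comparison} shows that $y^\vartheta$ converges in $W^{1,q}_0(\Omega)$ and $g(y^\vartheta)$ converges in $L^1(\Omega)$. The limit solves \eqref{eq:state}.

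Conversely, suppose that $y$ is a solution and $u(\{x_0\})>m>m_+$. By Lemma~\ref{lem:means}, for large $t$ we have $y(t,\theta)\ge mt/(2\pi)$ on a set of angles of measure at least $\pi$. Since $g(y)\in L^1(\Omega)$, it follows that $\int^\infty g(mt/(2\pi))e^{-2t}dt<\infty$. By \eqref{eq:decay}, $a_+\le4\pi/m$, which contradicts $m>m_+$. Negative atoms are treated symmetrically.
\end{proof}

We now smooth the nonlinearity. For $0<\epsilon\le1$, let $\phi_\epsilon\ge0$ be a mollifier supported in $[-\epsilon,\epsilon]$. Put $c_\epsilon=(g*\phi_\epsilon)(0)$ and $g_\epsilon=g*\phi_\epsilon-c_\epsilon$. As $\epsilon\to0$, we have $c_\epsilon\to0$ and $g_\epsilon\to g$ locally uniformly.

\begin{lemma}\label{lem:smooth}
The function $g_\epsilon$ satisfies \ref{H1} and \ref{H2} with the same $a_\pm$ as $g$. Its solution operator $S_\epsilon$ satisfies $|S_\epsilon(u)-S(u)|\le\epsilon+|c_\epsilon|G1$ for all $u\in\Uad$.
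\end{lemma}

\begin{proof}
The first claim follows from
\begin{equation}\label{eq:sandwich}
g(\tau-\epsilon)\le g_\epsilon(\tau)+c_\epsilon\le g(\tau+\epsilon),\qquad
0\le g_\epsilon'(\tau)\le C_\epsilon\big(g(\tau+\epsilon)-g(\tau-\epsilon)\big).
\end{equation}
Put $y=S(u)$, $y_\epsilon=S_\epsilon(u)$ and $v=y_\epsilon-y-\epsilon-|c_\epsilon|G1$. Then $\Delta v=g_\epsilon(y_\epsilon)-g(y)+|c_\epsilon|$. On $\{v>0\}$ we have $y_\epsilon-\epsilon>y$, so this function is nonnegative there by \eqref{eq:sandwich}. Also $v\le G|g_\epsilon(y_\epsilon)-g(y)|$. Hence $v\le0$ by \ref{L3}. The bound for $y-y_\epsilon$ is obtained in the same way.
\end{proof}

The integral $I_+$ enters through the next two lemmas. The first is an elementary property of the radial solution with critical mass.

\begin{lemma}\label{lem:radial}
Let $a_+>0$ and $I_+=\infty$. Let $Y$ solve $-\Delta Y+g(Y)=m_+\delta_{x_0}$ in a disc centered at $x_0$, with zero boundary values. Then $Y$ is radial and nonnegative, $Y(t)/t\to2/a_+$, and
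\[
\int^\infty te^{-2t}g(Y(t))\,dt=\infty .
\]
\end{lemma}

\begin{proof}
Uniqueness and comparison show that $Y$ is radial and nonnegative. By Lemma~\ref{lem:means},
\[
Y'(t)=\frac2{a_+}-\int_t^\infty e^{-2t'}g(Y(t'))\,dt'\to\frac2{a_+}.
\]
If the integral in the statement were finite, integrating this identity would give $Y(t)\ge2t/a_+-C$. Hence $\int^\infty te^{-2t}g(2t/a_+-C)\,dt<\infty$. The substitution $\tau=2t/a_+-C$ would then yield $I_+<\infty$.
\end{proof}

When $I_+$ is finite, the state responds at a linear rate to a decrease of a critical mass.

\begin{lemma}\label{lem:linear}
Let $a_+>0$, $I_+<\infty$ and $f_0=0$. Put $u^*=m_+\sum_{i=1}^k\delta_{x_i}$ with distinct $x_i\in\Omega$. There is $c_0>0$ such that
\[
\int_\Omega\big(S(u^*)-S(u^*-\epsilon\delta_{x_i})\big)\,dx\ge c_0\epsilon
\quad\text{for }1\le i\le k\text{ and }0<\epsilon\le\epsilon_0:=\frac1{2a_+}.
\]
\end{lemma}

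\begin{proof}
Take $x_i=0$ as the center, and put $y=S(u^*)$ and $F=g(y)$. For large $t$ we have $0\le y\le Gu^*\le2t/a_++C$. From $I_+<\infty$ and \eqref{eq:decay} we get
\begin{equation}\label{eq:F}
\int^\infty te^{-2t}\sup_\theta F(t,\theta)\,dt<\infty,\qquad |x|^2F(x)\to0\ \text{ as }x\to0 .
\end{equation}
Near $0$, the function $y$ is the sum of $2t/a_+$, the function $\frac1{2\pi}\int_\Omega\ln|x-x'|F(x')\,dx'$, and a harmonic function. It is thus $C^1$ in a punctured disc, and
\[
\Big|\partial_ty-\frac2{a_+}\Big|\le C|x|+\int_\Omega\frac{|x|}{|x-x'|}F(x')\,dx' .
\]
The part of the integral over $B_{|x|/2}(x)$ is at most $\pi|x|^2\sup_{B_{|x|/2}(x)}F$, which tends to $0$ by \eqref{eq:F}. On the remaining set the kernel is at most $2$, and dominated convergence applies. Hence there is $t_0>0$ such that $\partial_ty\ge1/a_+$ and $G(\cdot,0)\le t$ for $t\ge t_0$.

Let $w=y-S(u^*-\epsilon\delta_0)$ and $\vartheta=1-a_+\epsilon\in[\frac12,1)$. Lemma~\ref{lem:comparison} gives $0\le w\le\epsilon G(\cdot,0)$. For $t\ge2t_0$ it follows that
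\[
(y-w)(t,\theta)\ge y(t,\theta)-\epsilon t\ge y(\vartheta t,\theta).
\]
Let $t_1\ge2t_0$. Using $F\ge0$, we obtain for every $\theta$
\begin{align*}
\int_{t_1}^\infty\big(g(y)-g(y-w)\big)e^{-2t}dt
&\le\int_{t_1}^\infty Fe^{-2t}dt-\frac1\vartheta\int_{\vartheta t_1}^\infty Fe^{-2t/\vartheta}dt\\
&\le\int_{t_1}^\infty F\,(e^{-2t}-e^{-2t/\vartheta})\,dt
\le4a_+\epsilon\int_{t_1}^\infty te^{-2t}F\,dt .
\end{align*}
By \eqref{eq:F}, there is a disc $B\subset\Omega$ centered at $0$ and independent of $\epsilon$ such that $\int_B(g(y)-g(y-w))\,dx\le\epsilon/2$. Fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi(0)=1$. Testing the equation for $w$ with $\chi$ gives
\[
\epsilon=-\int_\Omega w\Delta\chi\,dx+\int_\Omega\chi\big(g(y)-g(y-w)\big)dx\le\norm{\Delta\chi}_\infty\int_\Omega w\,dx+\frac\epsilon2 .\qedhere
\]
\end{proof}

\section{Reduced objective functional and proofs of main results}\label{sec:proofs}

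\subsection{Reduced objective functional}

We do not differentiate $S$. Instead, we express differences of $J$ through adjoint equations with secant coefficients and use the one-sided limit in Lemma~\ref{lem:schr}(e). The result is stated for approximate minimizers, which are needed in Section~\ref{subsec:gap}.

\begin{proposition}\label{prop:approx}
Assume \ref{H2}. Let $0\le\gamma<\kappa$, and let $u\in\Uad$ satisfy
\begin{equation}\label{eq:almost}
J(u)\le J(u')+\gamma\norm{u'-u}\quad\text{for all }u'\in\Uad\text{ near }u .
\end{equation}
Put $y=S(u)$ and $Z=Z(u)$. Then $V:=g'(y)\in L^1_{\rm loc}(\Omega\setminus Z)$. The solution $\varphi$ of \eqref{eq:schr} with $h=y-y_d$ is continuous in $\Omega\setminus Z$, and
\[
|\varphi|\le\kappa+\gamma\ \text{ on }K\setminus Z,\qquad
\varphi\le-(\kappa-\gamma)\ \text{ on }\supp u^+,\qquad
\varphi\ge\kappa-\gamma\ \text{ on }\supp u^- .
\]
\end{proposition}

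\begin{proof}
We use the directions $\nu=-\chi_Eu^+$ and $\nu=\chi_Eu^-$ with $E$ a Borel set, and $\nu=\pm\delta_x$ with $x\in K\setminus Z$. In the first two cases put $\mu_\pm=u^\pm+|f_0|$ and $\epsilon_1=1$. In the third case choose $\epsilon_1>0$ with $u^\pm(\{x\})+\epsilon_1<m_\pm$ for both signs, and put $\mu_\pm=u^\pm+|f_0|+\epsilon_1\delta_x$.

For $0<\epsilon\le\epsilon_1$, the control $u_\epsilon=u+\epsilon\nu$ belongs to $\Uad$. Both $y$ and $y_\epsilon=S(u_\epsilon)$ lie between $-G\mu_-$ and $G\mu_+$. Outside $Z$, the atoms of $\mu_\pm$ are smaller than $m_\pm$. By Lemma~\ref{lem:exp}, each point of $\Omega\setminus Z$ has a neighborhood on which $V$ and
\[
V_\epsilon:=\int_0^1g'\big(y+\vartheta(y_\epsilon-y)\big)\,d\vartheta
\]
are bounded in some $L^s$ with $1<s\le2$, uniformly in $\epsilon$. Since $y_\epsilon\to y$ in $L^2(\Omega)$, Vitali's theorem gives $V_\epsilon\to V$ in $L^1_{\rm loc}(\Omega\setminus Z)$.

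Let $\varphi_\epsilon$ solve \eqref{eq:schr} with $V_\epsilon$ and $h_\epsilon=\frac12(y+y_\epsilon)-y_d$. Lemma~\ref{lem:schr}(e) applies as $\epsilon\to0$. Moreover, interior $W^{2,s}$-estimates show that $\varphi$ is continuous in $\Omega\setminus Z$ and that $\varphi_\epsilon\to\varphi$ locally uniformly there.

The difference $w=y_\epsilon-y$ satisfies $V_\epsilon w=g(y_\epsilon)-g(y)\in L^1(\Omega)$ and $w=G(\epsilon\nu-V_\epsilon w)$. By Lemma~\ref{lem:schr}(d),
\[
\tfrac12\norm{y_\epsilon-y_d}_2^2-\tfrac12\norm{y-y_d}_2^2=\int_\Omega h_\epsilon w\,dx=\epsilon\int_\Omega\varphi_\epsilon\,d\nu .
\]
For small $\epsilon$, inequality \eqref{eq:almost} therefore gives
\begin{equation}\label{eq:secant}
0\le\int_\Omega\varphi_\epsilon\,d\nu+\kappa\,\frac{\norm{u_\epsilon}-\norm u}{\epsilon}+\gamma\norm\nu .
\end{equation}
For $\nu=\pm\delta_x$, the limit $\epsilon\to0$ yields $|\varphi(x)|\le\kappa+\gamma$.

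For $\nu=-\chi_Eu^+$ we have $\norm{u_\epsilon}=\norm u-\epsilon u^+(E)$. The functions $\varphi_\epsilon$ are uniformly bounded. Hence \eqref{eq:secant}, Fatou's lemma and Lemma~\ref{lem:schr}(e) give
\[
(\kappa-\gamma)\,u^+(E)\le\limsup_{\epsilon\to0}\int_E\varphi_\epsilon^-\,du^+\le\int_E\varphi^-\,du^+ .
\]
As $E$ is arbitrary, $\varphi^-\ge\kappa-\gamma$ holds $u^+$-a.e. The set where this inequality holds is closed in $\Omega$ by Lemma~\ref{lem:schr}(c), so it contains $\supp u^+$. The direction $\chi_Eu^-$ gives the assertion on $\supp u^-$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:OC}]
Apply Proposition~\ref{prop:approx} with $\gamma=0$, together with Lemma~\ref{lem:schr}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} when $I_+=\infty$}\label{subsec:gap}

Suppose that (a) fails for some $M$. Then there are control sets $K_n$, data $f_n$ and $y_{d,n}$, local minimizers $\bar u_n$ satisfying \eqref{eq:M}, and points $x_n'$ such that
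\[
\bar u_n^+(B_{1/n}(x_n'))>m_+-1/n .
\]
We consider only large $n$ and pass to subsequences without relabeling.

\medskip\noindent\emph{Step 1: Regularized problems.}
Choose $0<R_n\le1/n$ such that $\bar u_n$ minimizes the $n$th objective on the set $X_n$ of its admissible controls with $\norm{u-\bar u_n}\le R_n$. This set is a complete metric space. Replace $g$ by $g_n:=g_{\epsilon_n}$, and let $J_n$ be the resulting continuous objective. By Lemma~\ref{lem:smooth}, we can choose $\epsilon_n\le1/n$ so that the two objectives differ by at most $\kappa R_n/8$ on $X_n$. Then $J_n(\bar u_n)\le\inf_{X_n}J_n+\kappa R_n/4$. Ekeland's variational principle \cite{Ekeland} gives $u_n\in X_n$ with
\[
\norm{u_n-\bar u_n}\le R_n/2,\qquad J_n(u_n)\le J_n(u)+\tfrac\kappa2\norm{u-u_n}\quad\text{for all }u\in X_n .
\]
Thus Proposition~\ref{prop:approx} applies to $g_n$ and $u_n$ with $\gamma=\kappa/2$. Let $y_n$ and $\varphi_n$ be the state and the adjoint state of $u_n$ for $g_n$. Put
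\[
V_n=g_n'(y_n),\qquad\psi_n=\varphi_n^-,\qquad\lambda_n=f_n+u_n-g_n(y_n).
\]
By Lemma~\ref{lem:comparison}, $\lambda_n$ is bounded in $\M(\Omega)$ and $y_n-y_{d,n}$ is bounded in $L^2(\Omega)$.

Since $u_n^+(B_{1/n}(x_n'))\ge m_+-2/n$, there is $x_n\in\supp u_n^+$ with
\begin{equation}\label{eq:concentration}
u_n^+(B_{2/n}(x_n))\ge m_+-2/n .
\end{equation}
We have $\varphi_n(x_n)\le-\kappa/2$, and $\varphi_n\ge\kappa/2$ on $\supp u_n^-$. Lemma~\ref{lem:separation} gives $\rho>0$, independent of $n$, such that $B_{3\rho}(x_n)\subset\Omega\setminus\supp u_n^-$. We may assume that $x_n\to x_0$ and
\begin{equation}\label{eq:noneg}
B_{2\rho}(x_0)\subset\Omega\setminus\supp u_n^-\quad\text{for all }n.
\end{equation}
We may also assume that $\lambda_n\to\lambda$ weakly-star, so that $y_n\to y:=G\lambda$ in $L^2(\Omega)$. By Lemma~\ref{lem:schr}(a), we may assume that $\psi_n\to\psi$ weakly in $H^1_0(\Omega)$ and strongly in $L^2(\Omega)$. From now on the coordinates $(t,\theta)$ are centered at $x_0$.

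\medskip\noindent\emph{Step 2: A lower bound for the limit state.}
Let $Y$ be the function of Lemma~\ref{lem:radial} in $B=B_\rho(x_0)$. We claim that
\begin{equation}\label{eq:lower}
Y\le y+C_1\quad\text{a.e. in }B
\end{equation}
for some constant $C_1>0$.

Fix $0<m<m_+$. By \eqref{eq:concentration}, for large $n$ there is a measure $0\le\nu_n\le u_n^+$ of mass $m$ concentrated on $B_{2/n}(x_n)$. Then $\nu_n\to m\delta_{x_0}$ weakly-star. Let $z_n$ solve $-\Delta z_n+g_n(z_n)=\nu_n$ in $\Omega$ with zero boundary values. Lemma~\ref{lem:comparison}, \eqref{eq:noneg} and \ref{L2} give
\[
z_n-y_n\le G(u_n^-+|f_n|)\le C_1\quad\text{in }B,
\]
with $C_1$ independent of $n$ and $m$.

By \eqref{eq:sandwich}, $0\le g_n(z_n)\le g(G\nu_n+1)+C$. Since $\norm{\nu_n}=m<m_+$, Lemma~\ref{lem:exp} bounds this sequence in $L^s(\Omega)$ for some $s>1$. By \ref{L1} and Vitali's theorem, a subsequence of $z_n$ converges a.e.\ to the solution $z^m$ of $-\Delta z+g(z)=m\delta_{x_0}$. Hence $z^m\le y+C_1$ in $B$. By Lemma~\ref{lem:comparison} we may let $m\uparrow m_+$, so the same bound holds for $z:=z^{m_+}\ge0$.

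Finally, $\Delta(Y-z)=g(Y)-g(z)$ in $B$. The function $Y-z\le Y$ is bounded above by a Green potential of $B$. Thus \ref{L3}, applied in $B$, gives $Y\le z$. This proves \eqref{eq:lower}.

By Lemma~\ref{lem:means}, $\mean y'(t)$ tends to a limit $c$. By \eqref{eq:lower} and Lemma~\ref{lem:radial}, $c\ge2/a_+>0$. For large integers $j$ put
\[
\ell_j:=\mean y(j),\qquad Q_j:=(j-1,j+2)\times(0,2\pi).
\]
Then $\ell_{j+1}-\ell_j\to c$, so $0<\ell_j<\ell_{j+1}$ for large $j$.

\medskip\noindent\emph{Step 3: Selection of rays.}
We claim that there is $j_0$ with the following property. For $j\ge j_0$ and $n\ge n(j)$, there is a set $E=E_{j,n}\subset(0,2\pi)$ of measure at least $\pi$ such that, for $\theta\in E$:
\begin{enumerate}[label=(\roman*)]
\item $\psi_n(\cdot,\theta)\ge\kappa/4$ a.e.\ in $(j-1,j+2)$;
\item $y_n(\cdot,\theta)$ is absolutely continuous on $(j-1,j+2)$, and its range contains $[\ell_j,\ell_{j+1}]$.
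\end{enumerate}
It suffices to show that each property fails on a set of angles of measure at most $\pi/2$.

For (i), apply \eqref{eq:submean} to $\psi_n$ at $x_n$ with $r=e^{-t}$, and average over $t\in(j-1,j+2)$. The translates $\psi_n(\cdot+x_n-x_0)$ converge to $\psi$ in $L^2(B)$. Hence the mean value $A_j$ of $\psi$ over $Q_j$, with respect to $dt\,d\theta$, satisfies
\[
A_j\ge\kappa/2-Ce^{-\alpha j}.
\]
The Dirichlet integral of $\psi$ over $Q_j$ tends to $0$. By Poincar\'e's inequality, $\norm{\psi-A_j}_{H^1(Q_j)}\to0$ as $j\to\infty$. The one-dimensional Sobolev inequality gives, with $C$ independent of $j$,
\[
\int_0^{2\pi}\esssup_{j-1<t<j+2}|v(t,\theta)|^2\,d\theta\le C\norm v_{L^2(Q_j)}\norm v_{H^1(Q_j)} .
\]
For $v=\psi-A_j$, the right-hand side tends to $0$ as $j\to\infty$. For $v=\psi_n-\psi$ and fixed $j$, it tends to $0$ as $n\to\infty$. Chebyshev's inequality now gives the assertion on (i).

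For (ii), note that
\[
\int_{j-1}^j\mean y\,dt-\ell_j\to-\frac c2,\qquad\int_{j+1}^{j+2}\mean y\,dt-\ell_{j+1}\to\frac c2 .
\]
By Lemma~\ref{lem:means}, $\norm{y-\mean y}_{L^1(Q_j)}\to0$ as $j\to\infty$. Also $y_n\to y$ in $L^1(Q_j)$ for fixed $j$. For large $j$ and $n\ge n(j)$, we therefore have $\int_{j-1}^{j+2}|y_n-\mean y|\,dt<c/4$ outside a set of angles of measure at most $\pi/2$. On the remaining rays, $y_n$ has average less than $\ell_j$ on $(j-1,j)$ and greater than $\ell_{j+1}$ on $(j+1,j+2)$. Since $y_n\in W^{1,1}(Q_j)$ is absolutely continuous on almost every ray, the claim follows.

\medskip\noindent\emph{Step 4: A lower bound for the potential.}
We apply the Cauchy--Schwarz inequality between two levels of $y_n$, a device familiar from symmetrization \cite{Talenti}. Fix $j\ge j_0$ and $n\ge n(j)$. Put
\[
\Phi(\tau)=g_n\big(\min\{\max\{\tau,\ell_j\},\ell_{j+1}\}\big)-g_n(\ell_j),\qquad
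d=g_n(\ell_{j+1})-g_n(\ell_j).
\]
Then $\Phi(0)=0$, $\sup|\Phi|=d$ and $0\le\Phi'\le g_n'$. By (ii), the variation of $\Phi(y_n)$ along each ray with $\theta\in E$ is at least $d$. Using (i) and Lemma~\ref{lem:absorption}(a) for $y_n=G\lambda_n$, we obtain
\begin{align*}
\pi^2d^2&\le\Big(\int_E\int_{j-1}^{j+2}\Phi'(y_n)|\partial_ty_n|\,dt\,d\theta\Big)^2\\
&\le\Big(\int_E\int_{j-1}^{j+2}V_n\,dt\,d\theta\Big)\int_\Omega\Phi'(y_n)|\nabla y_n|^2dx
\le\frac{4d\norm{\lambda_n}}\kappa\int_{Q_j}V_n\psi_n\,dt\,d\theta .
\end{align*}
Consequently, with $C$ independent of $j$ and $n$,
\begin{equation}\label{eq:increment}
g_n(\ell_{j+1})-g_n(\ell_j)\le C\int_{Q_j}V_n\psi_n\,dt\,d\theta .
\end{equation}

\medskip\noindent\emph{Step 5: Passing to the limit.}
By Lemma~\ref{lem:schr}(b), $G(V_n\psi_n)(x_0)\le C$. For large $t$ we have $G(x_0,\cdot)\ge t/(4\pi)$, and each point lies in at most three of the sets $Q_j$. After increasing $j_0$, we get
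\[
\sum_{j\ge j_0}je^{-2j}\int_{Q_j}V_n\psi_n\,dt\,d\theta\le C\quad\text{for all }n .
\]
Insert \eqref{eq:increment} into a finite partial sum and let $n\to\infty$. Since the partial sum is arbitrary,
\[
\sum_{j\ge j_0}je^{-2j}\big(g(\ell_{j+1})-g(\ell_j)\big)<\infty .
\]
Write $g(\ell_j)-g(\ell_{j_0})$ as a sum of these nonnegative increments, and use $\sum_{j>i}je^{-2j}\le Cie^{-2i}$. This gives
\begin{equation}\label{eq:series}
\sum_{j\ge j_0}je^{-2j}g(\ell_j)<\infty .
\end{equation}
Choose an integer $N$ with $(N-1)c/2\ge C_1$. For large $j$ and $t\in[j,j+1]$, inequality \eqref{eq:lower} gives $Y(t)\le\mean y(t)+C_1\le\ell_{j+N}$. Thus \eqref{eq:series} implies $\int^\infty te^{-2t}g(Y(t))\,dt<\infty$. This contradicts Lemma~\ref{lem:radial} and proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:main} when $I_+<\infty$}

Let $u^*$, $c_0$ and $\epsilon_0$ be as in Lemma~\ref{lem:linear}. Put $y=S(u^*)$, and let $y_d$ be a constant $\Lambda>0$. Take $u=\sum_i\eta_i\delta_{x_i}\in\Uad$ with $u\ne u^*$, and set
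\[
\epsilon=\max_i(m_+-\eta_i)>0,\qquad\epsilon'=\min\{\epsilon,\epsilon_0\},\qquad w=y-S(u).
\]
For some $i$ we have $u\le u^*-\epsilon'\delta_{x_i}$. Lemmas~\ref{lem:comparison} and~\ref{lem:linear} give $\int_\Omega w\,dx\ge c_0\epsilon'$ and $\norm w_2\le C\epsilon$. With constants independent of $u$, $\kappa$ and $\Lambda$, we also have
\begin{gather*}
\tfrac12\norm y_2^2-\tfrac12\norm{S(u)}_2^2\le\min\big\{\tfrac12\norm y_2^2,\ \norm y_2\norm w_2\big\}\le C\epsilon',\\
\norm{u^*}-\norm u\le k\min\{\epsilon,m_+\}\le C\epsilon' .
\end{gather*}
Therefore
\begin{align*}
J(u)-J(u^*)&=\tfrac12\norm{S(u)}_2^2-\tfrac12\norm y_2^2+\Lambda\int_\Omega w\,dx-\kappa\big(\norm{u^*}-\norm u\big)\\
&\ge(c_0\Lambda-C-C\kappa)\,\epsilon' .
\end{align*}
If $c_0\Lambda>C+2C\kappa$, then $u^*$ is the unique global minimizer both for the weight $\kappa$ and for the weight $2\kappa$. The adjoint equation \eqref{eq:adjoint} does not involve the weight. Under \ref{H2}, Theorem~\ref{thm:OC} with the weight $2\kappa$ gives $\bar\varphi(x_i)\le-2\kappa$. This proves (b).\qed

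\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Theorem~\ref{thm:main}(a), applied to both signs, shows that (i) implies (ii). If (ii) holds, then $\bar\varphi$ is continuous in $\Omega$. Hence $|\bar\varphi|\le\kappa$ on $\overline K\cap\Omega$, which contains $\supp\bar u^\pm$, and \eqref{eq:OC} becomes \eqref{eq:OCfull}. If (i) fails, then Theorem~\ref{thm:main}(b), or its version for negative masses, contradicts (iii).

Now assume (i) and \eqref{eq:M}, and put $\mu_\pm=\bar u^\pm+|f_0|$. We have $\int_{B_{2r}(x)\cap\Omega}|f_0|\,dx\le CMr^{2-2/p}$. Together with \eqref{eq:gap}, this gives $r>0$ and $m'_\pm<m_\pm$ such that $\mu_\pm(B_{2r}(x))\le m'_\pm$ for all $x$. For a sign with $a_\pm=0$, the bound on the total mass suffices. These numbers depend only on $\Omega$, $g$, $p$, $\kappa$ and $M$. Lemma~\ref{lem:exp} and a finite covering bound $g(\bar y)$ and $g'(\bar y)$ in $L^s(\Omega)$ with $1<s\le2$. Finally, $\bar\varphi=G(\bar y-y_d-g'(\bar y)\bar\varphi)$, so Lemma~\ref{lem:schr}(a) and \ref{L2} give \eqref{eq:regularity}.
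\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Nhu}]
Here \ref{H2} holds, $a_+=1$, $a_-=0$, and $I_+=\int_0^\infty\tau(1-e^{-\tau})\,d\tau=\infty$. Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:equiv} therefore apply. A global minimizer satisfies $\kappa\norm{\bar u}\le J(0)$, and $J(0)$ does not depend on $K$. Hence $M$ in \eqref{eq:M} can be chosen independently of the sources.
\end{proof}

\section{Conclusions}

For planar equations whose nonlinearity has finite exponential orders, with $a_+>0$, the integral $I_+$ decides whether the solvability threshold $m_+$ can be active at a minimizer of \eqref{P}. If it diverges, optimal controls stay away from the threshold, uniformly in the control set for bounded data and controls. If it converges, the threshold is reached for suitable data. Under \ref{H2}, the inequalities in \eqref{eq:OC} can then be strict. For $g(y)=e^y-1$, every local minimizer satisfies the full system \eqref{eq:OCfull}. The constants $r_*$ and $\epsilon_*$ come from a compactness argument, and we have not obtained explicit values for them.

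\appendix
\section{Circular means of Green potentials}

\begin{lemma}\label{lem:means}
Let $\lambda\in\M(\Omega)$ and $y=G\lambda$, and fix a center $x_0\in\Omega$. For large $t$, the function $\mean y$ is Lipschitz continuous, and
\[
\mean y'(t)=\frac1{2\pi}\lambda\big(B_{e^{-t}}(x_0)\big)\quad\text{a.e.}
\]
The right-hand side tends to $\lambda(\{x_0\})/(2\pi)$ as $t\to\infty$, and so does $\mean y(t)/t$. Moreover,
\[
\int_0^{2\pi}|y(t,\theta)-\mean y(t)|\,d\theta\to0\quad\text{as }t\to\infty .
\]
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and let $x_0=0$. The function $y$ differs from $\frac1{2\pi}\int_\Omega\ln\frac1{|x-x'|}\,d\lambda(x')$ by a harmonic function. The latter has constant circular means, and its oscillation on small circles tends to $0$.

For $x=e^{-t+i\theta}$ and $\zeta=e^tx'$, the kernel equals $t-\ln|e^{i\theta}-\zeta|$. Its mean over $\theta$ is $t-\ln^+|\zeta|=\min\{t,\ln(1/|x'|)\}$. Integrating with respect to $\lambda$ gives the assertions on $\mean y$.

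The last integral in the statement is at most $\int_\Omega\omega(e^tx')\,d|\lambda|(x')+o(1)$, where
\[
\omega(\zeta)=\frac1{2\pi}\int_0^{2\pi}\big|\ln|e^{i\theta}-\zeta|-\ln^+|\zeta|\big|\,d\theta .
\]
For $|\zeta|\le1$, the function $\ln|e^{i\theta}-\zeta|$ has mean zero and is at most $\ln2$, so $\omega(\zeta)\le2\ln2$. Also $\omega(\zeta)\to\omega(0)=0$ as $\zeta\to0$, and $\omega(\zeta)=\omega(1/\bar\zeta)$ for $\zeta\ne0$. Thus $\omega$ is bounded, and $\omega(e^tx')\to0$ for every $x'$. Dominated convergence completes the proof.
\end{proof}

\end{document}
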